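# The least possible bias in estimating the proportion of true null hypotheses from discrete tests, attained with proven FDR control by the adaptive Benjamini-Hochberg procedure

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the proportion $\pi_0$ of true null hypotheses can be estimated conservatively from binomial tests and Fisher's exact tests. For bounded counts the limit is given by two Hankel matrices. For growing counts we find the smallest error, with its exact constant, in three regimes. These include the whole transition from $n$ to $\sqrt{n\log m}$ usable moments for $m$ binomial tests of count $n$. In each regime, every estimator covered by the usual monotonicity criterion for FDR control has a bias of strictly larger order. A single estimator, free of randomization and tuning parameters, attains all these limits. Although it is not required to be monotone, the adaptive Benjamini-Hochberg procedure based on it controls the FDR in finite samples.

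**Keywords:** Multiple hypotheses testing, Fisher's exact test, Christoffel function, moment problem.

**MSC 2020:** 62J15, 62C20, 44A60.

## 1 Introduction

Under independence, the procedure of Benjamini and Hochberg (1995) (henceforth BH) at level $\alpha$ has false discovery rate (FDR) at most $\pi_0\alpha$. Its adaptive version (henceforth ABH) recovers the lost factor through a conservative estimate of $\pi_0$ (Storey 2002, Storey et al. 2004, Benjamini et al. 2006). With discrete tests, the classical estimates carry extra bias from the super-uniform null $p$-values. Dialsingh et al. (2015) and Chen et al. (2018) proposed corrections. Biswas and Chattopadhyay (2020) gave a correction designed for a proof of FDR control and left open how its bias compares with that of Storey's estimator. Meah and Döhler (2023) removed the bias due to the true nulls for a large class of estimators. Gao and Roquain (2026) obtained estimators with FDR control that are optimal when the alternatives are arbitrary. The bias due to the false nulls remains in all of these. We ask how much of it is unavoidable for the binomial test (BT) and Fisher's exact test (FET).

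The alternatives of these tests are not arbitrary, and this changes the order of the bias. Suppose that the null standard deviation of the test statistic is $\sigma$ and that the non-null log odds ratios have density $\varrho$. Every estimator meeting the standard conditions of Blanchard and Roquain (2009) has asymptotic bias at least $\sqrt{2\pi}(1-\pi_0)\varrho(0)/\sigma$. We prove that the smallest error of a conservative estimator is asymptotically
$$2\pi(1-\pi_0)\varrho(0)/D,$$
where $D$ is explicit and $D/\sigma\to\infty$ (Theorem 2). For bounded counts we give the exact limit (Theorem 1). One estimator attains these bounds, and ABH controls the FDR with it for every number of tests (Theorem 3).

The closest earlier work is that of Kline and Walters (2019). They observed, for paired binomial experiments, that the identified moments bound $\pi_0$ more tightly than Storey's argument does, and they computed the bound by linear programming. The underlying duality is classical (Karlin and Studden 1966). Optimizing a functional over a confidence region follows Donoho (1988), and was applied to non-null proportions by Brennan et al. (2020). Jin (2008) and Cai and Jin (2010) used signed estimators of the null proportion in the Gaussian model. The orders $1/n$ and $1/\sqrt{n\log m}$ appear in the estimation of binomial mixing distributions in Wasserstein distance (Tian et al. 2017, Vinayak et al. 2019). To our knowledge, the exact optimal errors found here and their attainment under finite-sample FDR control are new.

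Section 2 sets up the model. Section 3 gives the estimator and proves its optimality, and Section 4 proves FDR control. Section 5 discusses the scope of the results.

## 2 Background

We observe independent counts $X_i$, $i\in\mathcal I=\{1,\dots,m\}$. As usual, everything is conditional on the totals of a BT or the margins of an FET. After a shift, the null distribution $f$ of a count is supported on $\{0,\dots,n\}$ with $n\ge1$, and
$$Z(\psi)=\sum_{x=0}^n f(x)\psi^x=\prod_{j=1}^n(1-a_j+a_j\psi),\qquad 0<a_j<1. \tag{1}$$
By a BT we mean the case in which all $a_j=1/2$. For an FET, (1) holds because hypergeometric generating polynomials have only real zeros (Vatutin and Mikhailov 1982). We call any $f$ satisfying (1) a *type*.

With odds ratio $\psi\in[0,\infty]$, the count has distribution
$$f_\psi(x)=f(x)\psi^x/Z(\psi),$$
where $f_0$ and $f_\infty$ are the point masses at $0$ and $n$. The $i$-th null hypothesis is $\psi_i=1$. Write $\mathcal T$ for the set of true nulls and $m_0=|\mathcal T|$. We use the two-sided $p$-value $p(x)=\sum_{y:f(y)\le f(x)}f(y)$, and $S_i$ denotes the support of $p_i$.

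For a given type put
$$\mu=\sum_j a_j,\qquad \sigma^2=\sum_j a_j(1-a_j),\qquad \Lambda=\sum_j\sqrt{a_j(1-a_j)}\ \ge 2\sigma^2 .$$
Under $\psi=e^\eta$ the count is again a sum of independent indicators, and its variance satisfies
$$e^{-|\eta|}\sigma^2\le\sigma^2(\eta)=\frac{d^2}{d\eta^2}\log Z(e^\eta)\le e^{|\eta|}\sigma^2. \tag{2}$$
By (1), $f$ is log-concave. So the smallest $p$-value occurs at $0$ or $n$, and each $x$ is a mode of some $f_\psi$. Therefore
$$\text{for every } x \text{ there is a } \psi\in(0,\infty) \text{ with } f_\psi(x)\ge 1/(n+1). \tag{3}$$

Validity will be required at every fixed $(\psi_1,\dots,\psi_m)$. We call a non-negative estimator *conservative* if $E\hat\pi_0\ge m_0/m$ at every such configuration. A conservative estimator is of *Storey type* if it is a non-decreasing function of the $p$-values, or if it stays conservative when the non-null counts have arbitrary distributions.

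The criterion of Blanchard and Roquain (2009) asks for monotonicity and for $\sum_{k\in\mathcal T}E[1/\hat\pi_{0k}]\le m$, where $\hat\pi_{0k}$ is computed with $p_k$ replaced by $0$. By Jensen's inequality, any estimator meeting it is of Storey type. Examples of this type are the estimators of Storey et al. (2004) and Meah and Döhler (2023), that of Biswas and Chattopadhyay (2020) before truncation at one, and the min-Storey estimator of Gao and Roquain (2026).

Accuracy will be measured with the $\psi_i$ drawn at random. For a finite signed measure $\nu$ on $[0,\infty]$, let $f_\nu=\int f_\psi\,d\nu$. For a probability distribution $G$ define
$$r_G(x)=\frac{f_G(x)}{f(x)},\qquad \pi^S(G)=\min_x r_G(x),\qquad \bar\pi(G)=\max\{G'(\{1\}):f_{G'}=f_G\},$$
where $G'$ ranges over probability distributions.

A *kernel* is a function $K(\psi)=\sum_x g(x)f_\psi(x)$ with $K\ge0$ and $K(1)=1$. Equivalently, $K=Q/Z$ for a polynomial $Q$ of degree at most $n$ that is non-negative on $[0,\infty)$ and has $Q(1)=1$. We write $\|K\|=\max_x|g(x)|$. The summand $I(p>\lambda)/(1-\lambda)$ of Storey's estimator, with $\lambda<1$ in the support, gives a kernel with $g\ge0$. A general kernel allows $g$ to change sign. The following lemma is the classical moment duality in this notation.

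**Lemma 1:** For a vector $r$ and $e\in\{0,1\}$, let $H_e(r)=(r(j+k+e))_{0\le j,k\le\lfloor(n-e)/2\rfloor}$. A vector $z$ equals $f_\nu$ for some $\nu\ge0$ if and only if $H_0(z/f)$ and $H_1(z/f)$ are positive semidefinite. Moreover,
$$\bar\pi(G)=\min_{K\text{ kernel}}\int K\,dG=\min_{e\in\{0,1\}}\ \min_{\sum_j v_j=1}v^\top H_e(r_G)\,v. \tag{4}$$

**Proof of Lemma 1:** The cone $\mathcal C=\{f_\nu:\nu\ge0\}$ is generated by a compact set of probability vectors, so it is closed. By separation, $z\in\mathcal C$ if and only if $\sum_x Q_xz(x)/f(x)\ge0$ for every polynomial $Q=\sum_{x\le n}Q_x\psi^x$ that is non-negative on $[0,\infty)$. These polynomials are exactly the sums $A(\psi)^2+\psi B(\psi)^2$ with both terms of degree at most $n$ (Karlin and Studden 1966, Chapter V). This proves the first claim.

For $u\ge0$, a distribution $G'$ with $f_{G'}=f_G$ and $G'(\{1\})\ge u$ exists if and only if $f_G-uf\in\mathcal C$. This is equivalent to $\int K\,dG\ge u$ for all kernels. It is also equivalent to $v^\top H_e(r_G)v\ge u(\sum_j v_j)^2$ for all $v$ and $e$. The minima are attained because a non-negative quadratic form attains its infimum on a hyperplane. ∎

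The quantity $\pi^S(G)$ uses only the diagonals of the two matrices, so $G(\{1\})\le\bar\pi(G)\le\pi^S(G)$. Suppose that $G$ has at most $n/2$ support points other than $1$, all finite. Taking $Q=A^2$ with $A$ vanishing at these points gives $\bar\pi(G)=G(\{1\})$.

For an illustration, take one of the tests in Biswas and Chattopadhyay (2020): the FET with two groups of size $5$ and total count $4$. Here $f=(1,10,20,10,1)/42$. Let $\psi$ equal $1$, $10$ and $1/10$ with probabilities $1/2$, $1/4$ and $1/4$. Then $\pi^S(G)\approx0.595$, whereas $\bar\pi(G)=0.5$ is the true null proportion. We return to this example in Section 4.

## 3 Method of estimation

Index the distinct types by $c$. Type $c$ has support $\{0,\dots,n_c\}$ and is shared by $m_c$ tests, of which $N_c(x)$ have count $x$. When no confusion can arise, we omit the type from $f_G$, $\bar\pi$ and $\pi^S$. For a level $\alpha\in(0,1)$ put
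$$M=\sum_c(n_c+1),\qquad \alpha'=\frac{m\alpha}{m+1},\qquad \ell=\log\frac{(m+1)(m+2M)}{\alpha}.$$

### Algorithm 1

- For each type $c$, let $U_c$ be the maximum of $m_cG'(\{1\})$ over distributions $G'$ satisfying
$$\left|\sqrt{m_cf_{G'}(x)}-\sqrt{N_c(x)}\right|\le\sqrt\ell\quad\text{for all }x.$$
If there is no such $G'$, take $U_c=m_c$. Put $U=\sum_cU_c$.

- Let $R_0$ be the number of rejections of BH at level $\alpha'$, and put
$$t_0=\max\{\alpha'R_0/m,\ \min_i\min S_i\}.$$

- The estimator is
$$\hat\pi_0^{\rm mom}=\frac{m+1}{m}\,\beta,\qquad \beta=\min\left\{1,\left(\sqrt{\frac Um}+\sqrt{\frac{\ell}{mt_0}}\right)^2\right\}.$$

By Lemma 1, the first step is a semidefinite program. One maximizes $u\ge0$ over vectors $z$ with $\sum_xz(x)=m_c$, subject to interval constraints on each $z(x)$ and to $H_e(z/f-u)\succeq0$ for $e=0,1$.

Since $U\le m$, the definition gives $\hat\pi_0^{\rm mom}\le2$ and
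$$\frac Um\le\hat\pi_0^{\rm mom}\le\frac Um+3\sqrt{\frac{\ell}{mt_0}}+\frac1m. \tag{5}$$
We also use the following bounds for a sum $N$ of independent indicators:
$$P(\sqrt N\ge\sqrt{EN}+\sqrt\ell)\le e^{-\ell},\qquad P(\sqrt N\le\sqrt{EN}-\sqrt\ell)\le e^{-\ell}. \tag{6}$$
They follow from Chernoff's inequality and $v\log(v/u)-v+u\ge(\sqrt v-\sqrt u)^2$. That $\hat\pi_0^{\rm mom}$ is conservative is part of Theorem 3. The level $\alpha$ is fixed in all limits.

### 3.1 Bias of the estimator for bounded counts

In this subsection the $\psi_i$ are independent, with distribution $G_c$ in type $c$. Put
$$\bar\pi_m=\sum_c\frac{m_c}{m}\bar\pi(G_c),\qquad \pi^S_m=\sum_c\frac{m_c}{m}\pi^S(G_c).$$

**Lemma 2:** With probability at least $1-1/m$, for every choice of kernels $K_c$,
$$\bar\pi_m\le\frac Um\le\sum_c\frac{m_c}m\int K_c\,dG_c+4M\sqrt{\frac\ell m}\,\max_c\|K_c\|.$$

**Proof of Lemma 2:** By (6), with probability at least $1-2Me^{-\ell}\ge1-1/m$, each $G_c$ is feasible in Algorithm 1. So is the distribution attaining $\bar\pi(G_c)$, which gives the left inequality. On the same event, any feasible $G'$ has $|\sqrt{m_cf_{G'}}-\sqrt{m_cf_{G_c}}|\le2\sqrt\ell$, and hence $m_c|f_{G'}-f_{G_c}|\le4\sqrt{\ell m_c}$. It follows that
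$$m_cG'(\{1\})\le m_c\int K_c\,dG'\le m_c\int K_c\,dG_c+4(n_c+1)\|K_c\|\sqrt{\ell m_c}.$$
Summing over $c$ gives the right inequality. ∎

**Theorem 1:** For every $m$, a conservative estimator has $E\hat\pi_0\ge\bar\pi_m$, and an estimator of Storey type has $E\hat\pi_0\ge\pi_m^S$. If the types and the $G_c$ come from a fixed finite collection, then
$$E(\hat\pi_0^{\rm mom}-\bar\pi_m)^2=O(m^{-1}\log m).$$

**Proof of Theorem 1:** Replace each $G_c$ by the distribution attaining $\bar\pi(G_c)$. The distribution of the data is unchanged, and $E(m_0/m)$ becomes $\bar\pi_m$. This proves the first bound.

For the second, write $f_{G_c}=\pi^S(G_c)f+\{1-\pi^S(G_c)\}h_c$ with $h_c$ a probability vector. If the estimator is conservative under arbitrary alternatives, the bound follows at once. If it is monotone, replace $h_c$ by whichever of $f_0$ and $f_\infty$ yields the smallest $p$-value. This cannot increase $E\hat\pi_0$. The resulting data belong to our model and have $E(m_0/m)=\pi_m^S$.

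For the last claim, apply Lemma 2 with the minimizing kernels in (4), and then (5). Here $t_0$ is bounded away from zero, and the exceptional event contributes at most $4/m$. ∎

### 3.2 Bias of the estimator for growing counts

Now the types may change with $m$, and we write $n_i,\sigma_i,\Lambda_i$ for the characteristics of test $i$. We make two assumptions.

**(A1)** The $\psi_i$ are iid with fixed distribution $G=\pi_0\delta_1+(1-\pi_0)G_1$, where $\pi_0<1$. Under $G_1$, the variable $\eta=\log\psi$ has a continuous density $\varrho$ with $\varrho(\eta)\ge\gamma e^{-|\eta|/\gamma}$ for some $\gamma>0$.

**(A2)** As $m\to\infty$, $\min_i\sigma_i\to\infty$ and $M=m^{o(1)}$.

Assumption (A1) covers Laplace, logistic and Student effect distributions. The condition on $M$ holds whenever all totals and margins are $m^{o(1)}$. Neither assumption restricts the configurations at which an estimator has to be conservative.

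Define
$$\lambda_k=\binom{2n}{n+k}\Big/\binom{2n}{n},\qquad d(n,m)=\max\{k\le n:\lambda_k\ge1/m\}.$$

**Theorem 2:** Assume (A1), (A2) and one of the following.

(a) For a fixed $\gamma'>0$, $4^{n_i}\le m^{1-\gamma'}$ for all $i$. In this case let $D_i=\Lambda_i$.

(b) $\log m=o(\min_i\sigma_i^2)$. In this case let $D_i=\sigma_i\sqrt{\log m}$.

(c) All tests are BTs. In this case let $D_i=d(n_i,m)/2$.

Then
$$\inf_{\hat\pi_0\text{ conservative}}\sqrt{E(\hat\pi_0-\pi_0)^2}\ \sim\ \sqrt{E(\hat\pi_0^{\rm mom}-\pi_0)^2}\ \sim\ b_m:=2\pi(1-\pi_0)\varrho(0)\,\frac1m\sum_{i\in\mathcal I}\frac1{D_i}.$$
Every estimator of Storey type satisfies
$$E\hat\pi_0-\pi_0\ge\{1-o(1)\}\sqrt{2\pi}\,(1-\pi_0)\varrho(0)\,\frac1m\sum_{i\in\mathcal I}\frac1{\sigma_i},$$
and the ratio of this bound to $b_m$ tends to infinity.

The infimum is taken at the given $G$. Thus even a conservative estimator designed with knowledge of $G$ cannot improve on Algorithm 1 to first order.

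We record some properties of $d=d(n,m)$. They follow from
$$-\log\lambda_k=\sum_{l=1}^k\log\frac{n+l}{n-l+1},$$
whose terms increase with $l$, and which equals $\{1+o(1)\}k^2/n$ when $k=o(n)$. We have $d=n$ exactly when $m\ge\binom{2n}n$. As $m,n\to\infty$ we have $d/\sqrt n\to\infty$, and $d\sim\sqrt{n\log m}$ if $\log m=o(n)$. Since $-k^{-1}\log\lambda_k$ is increasing, for $0<\epsilon<1$,
$$\lambda_k\ge m^{-(1-\epsilon)}\ \text{ if }k\le(1-\epsilon)d,\qquad \lambda_k\le m^{-(1+\epsilon)}\ \text{ if }(1+\epsilon)(d+1)\le k\le n. \tag{7}$$

The proof needs three lemmas. The first solves (4), for every type, at one reference distribution. Let $G_*$ be the distribution of $\psi=s^2$ with $s$ standard Cauchy. Under $G_*$, $\eta$ has density $1/\{2\pi\cosh(\eta/2)\}$ and $\theta=\psi/(1+\psi)$ is Beta$(1/2,1/2)$.

**Lemma 3:** Every type has a kernel $K_*$ such that
$$\frac1{\Lambda+1}\le\bar\pi(G_*)=\int K_*\,dG_*\le\frac1{\Lambda+1/2}, \tag{8}$$
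$$K_*(s^2)\le\frac{2(1+s^2)}{\Lambda^2(s-1)^2}\quad(s\ge0),\qquad \|K_*\|\le32(n+1)^42^n. \tag{9}$$

**Proof of Lemma 3:** We use the reproducing formula of de Branges (1968), which is elementary here. Let
$$W(s)=(1+\mathrm is)\prod_{j=1}^n\left(\sqrt{1-a_j}+\mathrm i\sqrt{a_j}\,s\right).$$
All its zeros lie in the upper half-plane. For real $s$ we have $W(-s)=\overline{W(s)}$ and $|W(s)|^2=(1+s^2)Z(s^2)$. The argument $\Phi$ of $W$ on the real line is odd, and $\Phi'(1)=\Lambda+1/2$.

On real polynomials of degree at most $n$, put $\langle P_1,P_2\rangle=\pi^{-1}\int_{\mathbb R}P_1P_2|W|^{-2}ds$. By (4), $\bar\pi(G_*)$ is the minimum of $\langle P,P\rangle$ over those $P$ that are even or odd and have $P(1)=1$. The corresponding kernel is $K(s^2)=P(s)^2/Z(s^2)$.

For real $s$ and $t$ define
$$\Gamma_t(s)=\frac{W(s)W(-t)-W(-s)W(t)}{2\mathrm i(s-t)}=|W(s)W(t)|\,\frac{\sin\{\Phi(s)-\Phi(t)\}}{s-t}.$$
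This is a real polynomial in $s$ of degree at most $n$. We have
$$\langle P,\Gamma_t\rangle=\frac1{2\pi\mathrm i}\int\left\{\frac{W(-t)}{W(-s)}-\frac{W(t)}{W(s)}\right\}\frac{P(s)}{s-t}\,ds=P(t).$$
Indeed, closing the contours in the upper and lower half-planes respectively shows that the two principal value integrals are $\pi\mathrm iP(t)$ and $-\pi\mathrm iP(t)$.

Since $\Gamma_{-1}(s)=\Gamma_1(-s)$, the polynomials $\Gamma=(\Gamma_1\pm\Gamma_{-1})/2$ represent evaluation at $1$ on the even and odd subspaces. By the Cauchy-Schwarz inequality, the minimum on each subspace is $1/\Gamma(1)$, attained at $P=\Gamma/\Gamma(1)$. Now $\Gamma_1(1)=2\Lambda+1$ and $|\Gamma_{-1}(1)|\le1$. The better sign therefore gives $\Lambda+1/2\le\Gamma(1)\le\Lambda+1$. This defines $K_*$ and proves (8). The first bound in (9) follows from $|\Gamma_{\pm1}(s)|\le\sqrt2|W(s)|/|s-1|$ for $s\ge0$.

For the second bound, fix $\psi\in(0,\infty)$. On the circle $|s|=\sqrt\psi$,
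$$|(s\mp1)\Gamma_{\pm1}(s)|\le\sqrt2\,(1+\sqrt\psi)\,2^{n/2}Z(\psi)^{1/2}.$$
The coefficient of $s^j$ in $\Gamma_{\pm1}$ is a signed sum of the coefficients of $(s\mp1)\Gamma_{\pm1}$ with index at most $j$. It is also a signed sum of those with index above $j$. Apply Cauchy's estimate to the first sum if $\psi\le1$, and to the second otherwise. The coefficient is then at most $2\sqrt2(n+1)2^{n/2}Z(\psi)^{1/2}\psi^{-j/2}$ in modulus.

The coefficient of $s^{2x}$ in $\Gamma^2/\Gamma(1)^2$ is $g(x)f(x)$. Since $\Gamma(1)\ge1/2$, we obtain $|g(x)|f_\psi(x)\le32(n+1)^32^n$. Now use (3). ∎

For BTs, the first part of the next lemma is a case of the classical asymptotics of Christoffel functions (see Máté et al. 1991). We need it uniformly over all types.

**Lemma 4:** Let $G_1$ be as in (A1). Uniformly over types,
$$\bar\pi(G_1)\sim\int K_*\,dG_1\sim\frac{2\pi\varrho(0)}\Lambda\quad\text{as }\Lambda\to\infty,$$
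and $\pi^S(G_1)\ge\{1-o(1)\}\sqrt{2\pi}\varrho(0)/\sigma$ as $\sigma\to\infty$.

**Proof of Lemma 4:** Let $w(\eta)=2\pi\cosh(\eta/2)\varrho(\eta)$ be the density of $G_1$ with respect to $G_*$. For fixed $\delta>0$, Lemma 3 gives
$$\bar\pi(G_1)\le\int K_*\,dG_1\le\Lambda^{-1}\max_{|\eta|\le\delta}w(\eta)+O_\delta(\Lambda^{-2}).$$

For the reverse inequality fix $\epsilon\in(0,1)$. By continuity at zero and the tail bound in (A1), there is an integer $k_0$ such that, for all $\eta$,
$$w(\eta)\ge(1-\epsilon)w(0)\cosh(\eta/2)^{-2k_0}=(1-\epsilon)w(0)\left\{\frac{4\psi}{(1+\psi)^2}\right\}^{k_0}. \tag{10}$$
If $K$ is a kernel, then $K(\psi)\{4\psi/(1+\psi)^2\}^{k_0}$ is a kernel for the type with generating polynomial $Z(\psi)\{(1+\psi)/2\}^{2k_0}$. That type has $\Lambda+k_0$ in place of $\Lambda$. By (8),
$$\int K\,dG_1\ge\frac{(1-\epsilon)w(0)}{\Lambda+k_0+1}.$$
Letting $\Lambda\to\infty$ and then $\delta,\epsilon\to0$ proves the first part.

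By (2), $\log Z(e^\eta)\le\mu\eta+e^\delta\sigma^2\eta^2/2$ for $|\eta|\le\delta$. Thus, for every $x$,
$$r_{G_1}(x)\ge\min_{|\eta|\le\delta}\varrho(\eta)\int_{-\delta}^{\delta}\cosh\{(x-\mu)\eta\}\,e^{-e^\delta\sigma^2\eta^2/2}\,d\eta.$$
The second part follows from $\cosh\ge1$ on letting $\sigma\to\infty$ and then $\delta\to0$. ∎

The third lemma rests on the known diagonalization of the beta-binomial model (see Diaconis et al. 2008). Let $T_0=1$ and $T_k(\theta)=\sqrt2\cos\{k\arccos(2\theta-1)\}$ for $k\ge1$. These polynomials are orthonormal under $G_*$.

**Lemma 5:** Consider a BT of count $n$ and put $q=f_{G_*}$. For every finite signed measure $\nu$,
$$\sum_x\frac{f_\nu(x)^2}{q(x)}=\sum_{k=0}^n\lambda_k\left(\int T_k\,d\nu\right)^2. \tag{11}$$
For $1\le k\le n$, the kernel $K_*$ of the BT of count $k$ is also a kernel for count $n$. As such, it has norm at most $2(n+1)^{3/2}\lambda_k^{-1/2}$.

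**Proof of Lemma 5:** Under the prior $G_*$, the posterior of $\theta$ given $x$ is Beta$(x+1/2,n-x+1/2)$. The operator $h\mapsto\sum_xf_\psi(x)E(h\mid x)$ is self-adjoint on $L^2(G_*)$, and its range consists of polynomials in $\theta$ of degree at most $n$. For $j\le n$ it sends $\theta^j$ to a polynomial of degree $j$ with leading coefficient
$$\frac{n(n-1)\cdots(n-j+1)}{(n+1)\cdots(n+j)}=\lambda_j.$$
Hence $T_j$ is an eigenfunction with eigenvalue $\lambda_j$, and
$$\sum_x\frac{f_\psi(x)f_{\psi'}(x)}{q(x)}=\sum_{j=0}^n\lambda_jT_j(\theta)T_j(\theta').$$
Integrating against $\nu\otimes\nu$ gives (11).

Put $h_j(x)=E(T_j\mid x)/\lambda_j$. Then $\sum_xh_j(x)f_\psi(x)=T_j(\theta)$ and $\sum_xq(x)h_j(x)^2=1/\lambda_j$. Since
$$q(x)=4^{-n}\binom{2x}x\binom{2n-2x}{n-x}\ge\frac1{2n},$$
we get $|h_j|\le(2n/\lambda_j)^{1/2}$. The kernel in question is a polynomial in $\theta$ of degree at most $k$. Its coefficients in the basis $(T_j)$ are at most $\sqrt2\int K_*\,dG_*\le\sqrt2$ in modulus. Summing over $j\le k$ gives the bound on its norm. ∎

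**Proof of Theorem 2:** The bound for estimators of Storey type follows from Theorem 1, Lemma 4 and the identity $\pi^S(G)=\pi_0+(1-\pi_0)\pi^S(G_1)$. Its ratio to $b_m$ diverges because $\min_iD_i/\sigma_i\to\infty$ in each regime. Also $D_i\le n_i$ for large $m$, so $b_m\ge m^{-o(1)}$.

*Step 1: reduction to two constructions.* Fix a small $\epsilon>0$. For large $m$, and uniformly over the types present, we shall construct the following.

**(U)** A kernel $K$ with
$$\|K\|\le m^{(1-\epsilon)/2+o(1)},\qquad \int K\,dG_1\le\{1+O(\epsilon)\}\frac{2\pi\varrho(0)}D.$$

**(L)** A distribution $G'$ with
$$G'(\{1\})\ge\pi_0+\{1-O(\epsilon)\}(1-\pi_0)\frac{2\pi\varrho(0)}D,\qquad \chi^2:=\sum_x\frac{\{f_{G'}(x)-f_G(x)\}^2}{f_G(x)}=o(1/m).$$

Given (L), let $E'$ denote expectation when each $\psi_i$ is drawn from the $G'$ of its type. For any conservative estimator, the Cauchy-Schwarz inequality gives
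$$\{1-O(\epsilon)\}b_m\le E'(\hat\pi_0-\pi_0)\le\sqrt{E(\hat\pi_0-\pi_0)^2}\ \prod_i(1+\chi_i^2)^{1/2}.$$
The product tends to one, so this is the required lower bound.

For the upper bound we first show that $t_0$ stays away from zero. By Chebyshev's inequality,
$$p(x)\le\sigma^{-1}+(2\sigma^{3/2}+1)f(x),\qquad f(x)\le\frac{\sigma^2}{(x-\mu)^2}.$$
For fixed $\eta\ne0$, (2) shows that the mean of the count differs from $\mu$ by at least $(1-e^{-|\eta|})\sigma^2$, while its variance is at most $e^{|\eta|}\sigma^2$. So the $p$-value tends to zero in probability as $\sigma\to\infty$, uniformly over types.

Take $t=\alpha(1-\pi_0)/4$. Then $\min_iP(p_i\le t)\ge1-\pi_0-o(1)$. By Hoeffding's inequality, for large $m$ and with probability at least $1-1/m$, at least $m(1-\pi_0)/2$ of the $p$-values are at most $t$. Since $\alpha'\ge\alpha/2$, BH rejects all of them, and $t_0\ge t$.

Given (U), Lemma 2 and (5) now show that, with probability at least $1-2/m$,
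$$0\le\hat\pi_0^{\rm mom}-\pi_0\le\{1+O(\epsilon)\}b_m+m^{-\epsilon/2+o(1)}.$$
The estimator is bounded by $2$ and is conservative. The theorem follows on letting $m\to\infty$ and then $\epsilon\to0$. It remains to carry out the constructions.

*Step 2: regime (a).* Take $\epsilon<\gamma'$. By (9) and Lemma 4, $K_*$ satisfies (U). Let $G_1'$ attain $\bar\pi(G_1)$. Then $G'=\pi_0\delta_1+(1-\pi_0)G_1'$ satisfies (L) with $\chi^2=0$.

*Step 3: regime (c).* Write $d=d(n,m)$. A BT of count $k$ has $\Lambda=k/2$. Therefore, by (7) and Lemmas 4 and 5, the kernel $K_*$ of count $\lfloor(1-\epsilon)d\rfloor$ satisfies (U).

For (L), put $d^+=\min\{n,\lceil(1+\epsilon)(d+1)\rceil\}$. Let $G_1'$ attain $\bar\pi(G_1)$ for the BT of count $d^+$, and set $G'=\pi_0\delta_1+(1-\pi_0)G_1'$. Lemma 4 gives the required mass at $1$.

The measure $\nu=G_1'-G_1$ annihilates the polynomials in $\theta$ of degree at most $d^+$, and $|\int T_k\,d\nu|\le2\sqrt2$ for all $k$. By (7) and (11),
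$$\sum_x\frac{f_\nu(x)^2}{q(x)}\le8nm^{-1-\epsilon}.$$
By (10) and the formula for beta moments,
$$f_{G_1}(x)\ge(1-\epsilon)w(0)\,q(x)\,E\big[\{4\theta(1-\theta)\}^{k_0}\mid x\big]\ge\frac{(1-\epsilon)w(0)\,q(x)}{(n+2k_0)^{2k_0}}.$$
Hence $\chi^2\le m^{-1-\epsilon+o(1)}$.

*Step 4: construction (U) in regime (b).* We embed a BT of almost the same variance in the given test. Let $\varphi(\eta)=e^{-|\eta|}-1+|\eta|$. By (2),
$$\log Z(e^\eta)\ge\mu\eta+\sigma^2\varphi(\eta).$$
Choose an integer $J$, depending only on $\epsilon$, such that
$$4J^{-2}\log\cosh(J\eta/2)\le\varphi(\eta)/(1-\epsilon)\quad\text{for all }\eta.$$
This is possible because the left side is at most $\min\{\eta^2/2,\,2|\eta|/J\}$.

Let $\tilde n$ be the largest even integer not exceeding $4(1-\epsilon)^2\sigma^2/J^2$, and let $\tilde f$ be the Binomial$(\tilde n,1/2)$ distribution. Put $x_y=\lfloor\mu\rfloor+J(y-\tilde n/2)$ for $0\le y\le\tilde n$, and
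$$\omega(\psi)=\frac{\sum_y\tilde f(y)\psi^{x_y}}{Z(\psi)}=\frac{\psi^{\lfloor\mu\rfloor}\cosh(J\eta/2)^{\tilde n}}{Z(\psi)}.$$
Then $\omega(1)=1$ and $\log\omega\le|\eta|-\epsilon\sigma^2\varphi(\eta)$, so $\sup\omega\to1$. Boundedness of $\omega$ near $0$ and $\infty$ forces $0\le x_y\le n$ for every $y$. We have the identity
$$\frac{\tilde f(y)}{f(x_y)}\,f_\psi(x_y)=\omega(\psi)\,\tilde f_{\psi^J}(y). \tag{12}$$
Together with (3), it gives $\tilde f(y)/f(x_y)\le2(n+1)$ for large $m$.

Let $\tilde K=\sum_y\tilde g(y)\tilde f_\psi(y)$ be the kernel of Step 3 for count $\tilde n$. Put $g(x_y)=\tilde g(y)\tilde f(y)/f(x_y)$, and $g=0$ elsewhere. By (12), this defines the kernel $K(\psi)=\omega(\psi)\tilde K(\psi^J)$, and
$$\|K\|\le2(n+1)\|\tilde K\|\le m^{(1-\epsilon)/2+o(1)}.$$
The density of $J\eta$ satisfies (A1) and equals $\varrho(0)/J$ at zero. Also $d(\tilde n,m)\sim\sqrt{\tilde n\log m}$. Lemma 4 therefore yields
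$$\int K\,dG_1\le\{1+o(1)\}\frac{4\pi\varrho(0)}{J(1-\epsilon)\sqrt{\tilde n\log m}}=\frac{\{1+o(1)\}\,2\pi\varrho(0)}{(1-\epsilon)^2\sigma\sqrt{\log m}}.$$

*Step 5: construction (L) in regime (b).* We move the mass of $G_1$ near $\eta=0$ to a lattice that contains zero. Put
$$\tau=(1+\epsilon)\sigma\sqrt{\log m},\qquad y=\frac{\sqrt{\log m}}{\sigma}\to0.$$
Choose $C\ge2$ such that $e^{|\eta|}/2\le1/2+\epsilon/4+(C-2)(\cosh\eta-1)$ for all $\eta$. In the coordinate $\eta$, define
$$h(\eta)=(1-\epsilon)\varrho(0)\,m^{-C(\cosh\eta-1)},\qquad \nu=h\cdot\left(\frac{2\pi}\tau\sum_{k\in\mathbb Z}\delta_{2\pi k/\tau}-d\eta\right).$$
By (A1), for large $m$,
$$(1-\epsilon)\varrho(0)\,m^{-(\cosh\eta-1)}\le\varrho(\eta)\quad\text{for all }\eta. \tag{13}$$
In particular $G_1+\nu\ge0$.

The function $F_x(\eta)=h(\eta)f(x)e^{x\eta}/Z(e^\eta)$ is analytic in the strip $|\operatorname{Im}\eta|\le y$ and decays faster than exponentially there. Apply the inequality $|1-a+ae^{\mathrm iy}|^2\ge1-a(1-a)y^2$ to the success probabilities of the indicators under $\psi=e^\eta$. With (2), this gives, for real $\eta$,
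$$\log\frac{Z(e^\eta)}{|Z(e^{\eta\pm\mathrm iy})|}\le\frac{y^2\sigma^2(\eta)}{2(1-y^2/4)}\le\frac{e^{|\eta|}\log m}{2(1-y^2/4)}.$$
The real part of $\cosh(\eta\pm\mathrm iy)$ is $\cos y\cosh\eta$. For large $m$, the choice of $C$ gives
$$\frac{e^{|\eta|}}{2(1-y^2/4)}-C(\cos y\cosh\eta-1)\le\frac{1+\epsilon}2-(\cosh\eta-1),$$
because replacing $y$ by $0$ changes the left side by only $O(y^2)\cosh\eta$. Combining these bounds with (13),
$$\int|F_x(\eta\pm\mathrm iy)|\,d\eta\le m^{(1+\epsilon)/2}f_{G_1}(x).$$

By Poisson summation, $f_\nu(x)=\sum_{l\ne0}\int F_x(\eta)e^{\mathrm il\tau\eta}\,d\eta$. Shift the $l$-th contour by $\mathrm iy\operatorname{sign}(l)$. Since $\tau y=(1+\epsilon)\log m$, we obtain
$$|f_\nu(x)|\le2\sum_{l\ge1}m^{-l(1+\epsilon)}\,m^{(1+\epsilon)/2}f_{G_1}(x)\le\zeta f_{G_1}(x),\qquad \zeta=4m^{-(1+\epsilon)/2}.$$
Summing over $x$ shows that the total mass of $G+(1-\pi_0)\nu$ is within $\zeta$ of one. Let $G'$ be its normalization. Then $|f_{G'}/f_G-1|\le3\zeta$, so $\chi^2\le9\zeta^2=o(1/m)$. Finally,
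$$G'(\{1\})\ge\pi_0+(1-\pi_0)(1-\epsilon)\frac{2\pi\varrho(0)}\tau-O(\zeta),$$
and $\zeta=o(1/D)$. This proves (L) and completes the proof. ∎

## 4 FDR control by the adaptive BH algorithm

Order the $p$-values as $p_{(1)}\le\dots\le p_{(m)}$. The ABH procedure rejects the hypotheses with the $R$ smallest $p$-values, where
$$R=\max\{k:\hat\pi_0^{\rm mom}p_{(k)}\le k\alpha/m\},$$
and $R=0$ if the set is empty. This is BH at level $\alpha'/\beta$. It therefore rejects everything that BH rejects at level $m\alpha/(m+1)$.

Theorem 2 shows that an optimal estimator cannot meet the Blanchard-Roquain criterion, so another argument is needed. We split the sample space according to $R_0$, at a point that depends on the unknown $m_0$.

**Theorem 3:** For every $m$, all types and all $(\psi_1,\dots,\psi_m)$, the estimator $\hat\pi_0^{\rm mom}$ is conservative, and the ABH procedure based on it has FDR at most $\alpha$.

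**Proof of Theorem 3:** Let $\Omega_1$ be the event that $|\sqrt{N_c(x)}-\sqrt{EN_c(x)}|\le\sqrt\ell$ for all $c$ and $x$. By (6), $P(\Omega_1^c)\le2Me^{-\ell}\le1/(m+1)$. On $\Omega_1$, the empirical distribution of the $\psi_i$ of each type is feasible in Algorithm 1, so $U\ge m_0$. Hence
$$E\hat\pi_0^{\rm mom}\ge\frac{m+1}m\,P(\Omega_1)\,\frac{m_0}m\ge\frac{m_0}m.$$

For the FDR we may assume $m_0\ge1$. Put $V(t)=\sum_{i\in\mathcal T}I(p_i\le t)$. Let $\Omega_2$ be the event that
$$\sqrt{V(t)}\le\sqrt{m_0t}+\sqrt\ell\quad\text{for all }t\ge0.$$
If $\Omega_2$ fails, there is an integer $v\in(\ell,m_0]$ with $V(t_v)\ge v$, where $t_v=(\sqrt v-\sqrt\ell)^2/m_0$. Since $EV(t_v)\le m_0t_v$, (6) gives $P(\Omega_2^c)\le me^{-\ell}$. For $\Omega=\Omega_1\cap\Omega_2$ we thus have
$$P(\Omega^c)\le(m+2M)e^{-\ell}=\alpha-\alpha'. \tag{14}$$

Define the non-random, non-increasing function
$$\beta_0(k)=\left(\sqrt{\frac{m_0}m}+\sqrt{\frac{\ell}{m\max\{\alpha'k/m,\ \min_i\min S_i\}}}\right)^2,\qquad 0\le k\le m.$$
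Let $L$ be the largest $k$ with $\beta_0(k)>1$, and $L=-1$ if there is none. On $\Omega$ we have $\beta\ge\min\{1,\beta_0(R_0)\}$.

First consider $\Omega\cap\{R_0\le L\}$. Here $\beta=1$, so ABH coincides with BH at level $\alpha'$. Let $R_{0i}$ be the value of $R_0$ when $p_i$ is replaced by $0$. It is independent of $p_i$ and is at least $R_0$, with equality whenever BH rejects hypothesis $i$. The contribution of this event to the FDR is therefore at most
$$\sum_{i\in\mathcal T}E\left[\frac{I(p_i\le\alpha'R_{0i}/m)\,I(R_{0i}\le L)}{R_{0i}}\right]\le\frac{\alpha'}m\sum_{i\in\mathcal T}P(R_{0i}\le L)\le\alpha'P(R_0\le L). \tag{15}$$

Next consider $\Omega\cap\{R_0>L\}$. Here $\beta\ge\beta_0(R_0)$. Suppose $R\ge1$, and let $\hat t=\alpha'R/(m\beta)$ be the rejection threshold. It is at least $\alpha'R_0/m$, because $R\ge R_0$ and $\beta\le1$. It is also at least $\min_i\min S_i$, because a rejection occurs. So $\hat t\ge t_0$, and
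$$V(\hat t)\le\hat t\left(\sqrt{m_0}+\sqrt{\ell/t_0}\right)^2=m\hat t\,\beta_0(R_0)\le m\hat t\beta=\alpha'R.$$
This event contributes at most $\alpha'P(R_0>L)$. Adding (14) and (15) gives FDR $\le\alpha$. ∎

The FDR argument uses only independence, super-uniformity and the bound on $P(U<m_0)$. It therefore applies to any upper confidence bound for $m_0$ with that coverage.

The next result shows that $\bar\pi$ also limits threshold procedures that use no estimate of $\pi_0$ at all.

**Corollary 1:** Suppose that all tests have one fixed type, with $p$-value support $S$, and that the $\psi_i$ are iid from a fixed $G$. Put $F(t)=P(p_1\le t)$, and assume that $\bar\pi(G)t\ne\alpha F(t)$ for all $t\in S$. Let $t^*$ be the largest $t\in S$ with $\bar\pi(G)t<\alpha F(t)$, or $0$ if there is none.

With probability tending to one, ABH based on $\hat\pi_0^{\rm mom}$ rejects exactly $\{i:p_i\le t^*\}$. No procedure that rejects $\{i:p_i\le\hat t\}$ with $\hat t\in S\cup\{0\}$, and has FDR at most $\alpha$ at every configuration, can have $P(\hat t>t^*)\to1$.

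**Proof of Corollary 1:** The first claim follows from Theorem 1 and the law of large numbers. For the second, replace $G$ by the distribution attaining $\bar\pi(G)$, which leaves the distribution of $\hat t$ unchanged. The false discovery proportion at each $t\in S$ above $t^*$ then converges to $\bar\pi(G)t/F(t)>\alpha$. If $P(\hat t>t^*)\to1$, the FDR eventually exceeds $\alpha$. ∎

In the example of Section 2, $S=\{1/21,11/21,1\}$ and $F(1/21)\approx0.250$. At $t=1/21$ we have
$$\bar\pi(G)\,t/F(t)\approx0.095,\qquad \pi^S(G)\,t/F(t)\approx0.113,$$
and both ratios exceed $0.3$ at the other support points. At $\alpha=0.1$, the new procedure thus rejects about a quarter of the hypotheses in the limit. With probability tending to one, ABH rejects nothing if its estimator converges to $\pi^S(G)$ or more, as Storey's estimator does for every tuning parameter.

## 5 Remarks

The improvement comes from the form of the alternatives of the BT and the FET. Mixtures of these alternatives are allowed, since Theorem 3 holds conditionally on the $\psi_i$. By Theorem 1, no such improvement is available if conservativeness is demanded under arbitrary alternatives.

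The lower bounds concern inference conditional on the totals or margins. Those in Theorems 1 and 2 apply to conservative estimators, while Corollary 1 applies directly to FDR controlling threshold procedures. For BTs, Theorem 2 covers every growth rate allowed by (A2). For FETs, it leaves open the constant between regimes (a) and (b).

The finite-sample corrections in Algorithm 1 are asymptotically negligible but have not been optimized, and we report no simulations. For moderate $m$, or when many types have few tests, they can outweigh the reduction in bias.
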